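# Bayesian Asymptotics under Misspecification: A Multiscale Prior Condition, and Its Converse for Bounded Likelihood Ratios

Claude

*Autonomous unpublished manuscript*

*Abstract:* De Blasi and Walker (2013) showed that a misspecified posterior, based on independent and identically distributed data, concentrates on nearly optimal densities when powers of the prior masses of small Hellinger balls are summable. We replace this condition by a number $\Gamma(\Pi)$ that depends only on the prior and combines all scales. In any model at finite Kullback–Leibler divergence $\delta_1$ from the truth, the posterior concentrates where a truncated Kullback–Leibler divergence exceeds $\delta_1$ by at most a multiple of $\Gamma(\Pi)$. When the log-likelihood ratios are uniformly bounded, this order is exact for each prior, in the worst case over true densities and over restrictions of the prior to submodels. For such models, summability for all exponents and radii is therefore necessary, as well as sufficient, for concentration under every restriction.

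*Key words and phrases:* Asymptotics, chaining, consistency, misspecified model, prior summability.

## 1. Introduction

We study posterior distributions $\Pi_n$ when the observations are independent with a density $f_0$ that need not belong to the model. If $f_0$ is in the Kullback–Leibler support of the prior $\Pi$, consistency follows from summability of the square roots of the prior masses of small Hellinger sets (Walker (2004)). De Blasi and Walker (2013) extended this idea to the case where the least Kullback–Leibler divergence $\delta_1$ available to the prior is positive. Their Theorem 1 takes $\alpha\in(0,1/2)$ and $\epsilon>0$, and assumes that the model is covered by Hellinger balls $B_i$ of size $2(\epsilon/2)^{1/(2\alpha)}$ with

$$\sum_i\Pi(B_i)^\alpha<\infty. \tag{1.1}$$

The conclusion is

$$\Pi_n\{f:d_\alpha(f_0,f)>\delta_1+\epsilon/\alpha\}\to0\quad\text{a.s.} \tag{1.2}$$

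The $\alpha$-divergence $d_\alpha$ reaches the Kullback–Leibler divergence only as $\alpha\to0$. Their key condition (3.10) accordingly asks for (1.1) with every $\alpha$ and with sizes tending to zero. We call this *full summability*.

This leaves open whether full summability is needed, and how far the posterior can stray without it. We address both questions through an index $\Gamma(\Pi)$, which requires small exponents only at coarse scales. The results are as follows.

1. For any model and any $f_0$ with $\delta_1<\infty$, the posterior concentrates where the Kullback–Leibler divergence, with its integrand truncated at $b$, is at most $\delta_1+24e^b\Gamma(\Pi)$, up to an arbitrarily small margin. In particular, (1.2) holds for all $\alpha$ and $\epsilon$ under a local condition that is strictly weaker than full summability.

2. If $f/f_0$ is uniformly bounded below on the model, an excess divergence of order $\alpha$ is guaranteed by (1.1) at size $\sqrt\alpha$. The earlier theorem needs a size of roughly $\alpha^{1/\alpha}$.

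3. If the log-likelihood ratios are uniformly bounded, the worst excess divergence, over true densities obeying the same bound and over restrictions of $\Pi$, lies between two constant multiples of $\Gamma(\Pi)$. It vanishes exactly when $\Pi$ is fully summable.

The subject goes back to Berk (1966). Sufficient conditions in infinite dimensions were given by Kleijn and van der Vaart (2006), Zhang (2006), and Ramamoorthi, Sriram, and Martin (2015), who cover the alternative by convex sets. Shalizi (2009) and Mildner (2026) allow dependent data, at the price of assumptions on the fluctuations of the log-likelihood. In the negative direction, Grünwald and Langford (2007) and Grünwald and van Ommen (2017) exhibit particular priors that fail. We know of no earlier upper and lower bounds that match for each prior in a class of non-convex models.

Our method comes from the theory of suprema of stochastic processes. The upper bound uses chaining with prior weights, as in Audibert and Bousquet (2007). The lower bound is an analogue, for marginal likelihoods, of the majorizing measure theorem of Talagrand (1987). It borrows the idea of writing a supremum as an integrated estimation error from the Gaussian argument of Zadik (2026); see also the interpolation method of van Handel (2018). Lemma 3 is an inequality of Sudakov type; for Gaussian soft maxima, see Chu and Raginsky (2025). All the versions that we need are proved here.

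Section 2 defines the index and collects four lemmas, which are proved in the Appendix. Section 3 contains the theorems, Section 4 applies them to two families of priors, and Section 5 discusses their scope.

## 2. Notation and Preliminary Results

Let $\Omega$ be the set of densities on a separable metric space $\mathbb X$, relative to a $\sigma$-finite measure that we suppress. For a Borel set $E\subseteq\mathbb X$, put

$$H_E(f,g)=\Big\{\int_E(\sqrt f-\sqrt g)^2\Big\}^{1/2}\le\sqrt2 .$$

Here and below, the subscript is dropped when $E=\mathbb X$. We give $\Omega$ the Borel $\sigma$-field of $H$ and use a jointly measurable version of $(f,x)\mapsto f(x)$.

Write $D(f,g)=\int f\log(f/g)$, and use the same letter for probability measures. For $\alpha\in(0,1)$ and $b>0$, let

$$d_\alpha(f_0,f)=\frac1\alpha\Big(1-\int f_0^{1-\alpha}f^\alpha\Big),\qquad D_b(f_0,f)=\int f_0\min\{\log(f_0/f),b\}.$$

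Since $(1-e^{-\alpha z})/\alpha\le\min(z,1/\alpha)$, we have

$$d_\alpha\le D_{1/\alpha}\le D. \tag{2.1}$$

Moreover, $D_b(f_0,f)=D(f_0,f)$ whenever $f\ge e^{-b}f_0$.

The observations $X_1,X_2,\dots$ are independent with law $F_0$ and density $f_0$. We write $F_0\phi=\int\phi f_0$, and "a.s." refers to $F_0^\infty$. With $R_n(f)=\prod_{i\le n}f(X_i)/f_0(X_i)$ and $I_n=\int R_n\,d\Pi$, the posterior is $\Pi_n(A)=I_n^{-1}\int_AR_n\,d\Pi$. Let

$$\delta_1=\inf\{t:\Pi(f:D(f_0,f)\le t)>0\}.$$

Under the Kullback–Leibler property assumed by De Blasi and Walker, this is the infimum of $D(f_0,\cdot)$ over the model. If $\delta_1<\infty$, then

$$\liminf_n n^{-1}\log I_n\ge-\delta_1\quad\text{a.s.} \tag{2.2}$$

To see this, restrict the integral to $\{D(f_0,f)\le t\}$ with $t>\delta_1$, and apply Jensen's inequality and the strong law.

Let $\alpha_E^*(r)$ be the infimum of those $\alpha\in(0,1]$ for which (1.1) holds with countably many disjoint Borel sets, of $H_E$-diameter at most $r$ and of total prior mass one. This function is nonincreasing, is at most one by separability, and vanishes for $r\ge\sqrt2$. Making overlapping balls disjoint does not increase (1.1), and the proof of De Blasi and Walker uses only the disjoint sets. We read their condition in this sense, so that full summability means $\alpha^*(r)=0$ for all $r>0$.

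If the sets in (1.1) are ranked by decreasing mass, the rank has a finite prior moment of order $1/\alpha-1$. This link between power sums and moments is familiar in information theory (Arıkan (1996)). It suggests the following way of combining scales.

**Definition 1.** A *chain* for $\Pi$ consists of densities $g_{j,i}$, $j,i\ge1$, and measurable maps $N_j:\Omega\to\{1,2,\dots\}$, with $N_j\equiv1$ for all large $j$, such that

$$\int\prod_{j\ge1}N_j(f)^{2^j}\,\Pi(df)<\infty. \tag{2.3}$$

Its *size on $E$* is the $\Pi$-essential supremum of

$$\sum_{j\ge1}2^{-j}H_E^2\big(f,g_{j,N_j(f)}\big).$$

The index $\Gamma_E(\Pi)\in[0,2]$ is the infimum of the sizes of all chains.

Changing a chain at the levels $j>J$ changes its size by at most $2^{1-J}$. For a Borel set $G$ of positive mass, write $\Pi^G=\Pi(\cdot\mid G)$ for the *restriction* of $\Pi$ to $G$, and put $\Gamma(G)=\Gamma(\Pi^G)$. For null sets, put $\Gamma(G)=0$.

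**Lemma 1.**

(a) *If (1.1) holds for a cover by sets of $H_E$-diameter at most $r$, then $\Gamma_E(\Pi)\le r^2+8\alpha$.*

(b) *For every prior,*

$$\frac18\sup_{r>0}r^2\alpha_E^*(r)\le\Gamma_E(\Pi)\le32\Big(\int_0^{\sqrt2}\sqrt{\alpha^*_E(r)}\,dr\Big)^2 .$$

*In particular, $\Gamma(\Pi)=0$ if and only if $\Pi$ is fully summable.*

(c) *We have $\Gamma(G\cup G')=\max\{\Gamma(G),\Gamma(G')\}$, and $\Gamma(G)\le\sup_{f\in G}H^2(f,g)$ for every $g\in\Omega$.*

The next lemma controls one link of a chain.

**Lemma 2.** *Let $b>0$ and $\ell_f=1_E\log\max(f/f_0,e^{-b})$. For $f,g\in\Omega$ and $0<s\le1$,*

$$F_0e^{s(\ell_f-\ell_g)}\le1+sF_0(\ell_f-\ell_g)+2e^bs^2H_E^2(f,g).$$

The rest of this section serves the converse. Let $b\ge1$ and

$$\Omega_b(f_0)=\{f\in\Omega:e^{-b}f_0\le f\le e^bf_0\}.$$

For $f$ in this set, the centred log-likelihood ratio $v_f=\log(f/f_0)+D(f_0,f)$ belongs to the convex set

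$$\mathcal V=\{v:F_0v=0,\ |v|\le2b\},$$

which we equip with the norm $\|\cdot\|$ of $L_2(F_0)$. For $v\in\mathcal V$, put $g_v=f_0e^v/F_0e^v$. Then $g_{v_f}=f$ and $g_v\le e^{2b}f_0$. By the inequality $(x-y)\log(x/y)\ge4(\sqrt x-\sqrt y)^2$ and Cauchy–Schwarz,

$$4H^2(g_v,g_w)\le\int(g_v-g_w)(v-w)\le2e^bH(g_v,g_w)\|v-w\|.$$

Hence

$$H(g_v,g_w)\le e^b\|v-w\|. \tag{2.4}$$

For a probability measure $\nu$ on $\Omega_b(f_0)$, define

$$\Lambda_n(\nu)=\mathbb E\log\int\exp\Big\{\sum_{i\le n}v_f(X_i)\Big\}\nu(df),$$

which is nonnegative by Jensen's inequality. If it is small, then $\nu$ must charge a small ball.

**Lemma 3.** *If $t>0$ and $\Lambda_n(\nu)\le t$, there is $w\in\mathcal V$ such that*

$$\nu\{f:\|v_f-w\|^2\le24e^{2b}t/n\}\ge\tfrac14e^{-6t}.$$

A small value of $\Lambda_n$ also makes it possible to estimate $v_f$ from data tilted in the direction $v_f$. Put $\beta=1/(8b)$ and let $M$ be Poisson with mean $n$. For $0\le s\le\beta$ and $w\in\mathcal V$, let $Q_{s,w}$ be the law of $Y=(Y_1,\dots,Y_M)$ where, given $M$, the $Y_i$ are independent with density $(1+sw)f_0$.

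**Lemma 4.** *Let $\Pi(\Omega_b(f_0))=1$ and $n\ge1$. There is a measurable function $\hat v(s,Y)$ with values in $\mathcal V$ such that, for all $f\in\Omega_b(f_0)$ and $\rho>0$,*

$$\int_0^\beta Q_{s,v_f}\|\hat v(s,Y)-v_f\|^2\,ds\le\frac{2}{n}\mathbb E\Lambda_M(\Pi)+\beta\rho^2-\frac{2}{\beta n}\log\Pi\{g:\|v_g-v_f\|\le\rho\}.$$

Finally, data processing gives $D(Q,\mu)\ge Q(B)\log\{1/\mu(B)\}-\log2$ for probability measures $Q$ and $\mu$. Thus

$$Q(B)\ge\tfrac12\quad\Longrightarrow\quad\mu(B)\ge\tfrac14e^{-2D(Q,\mu)}. \tag{2.5}$$

## 3. Main Results

We begin with the upper bound, which places no restriction on the model.

**Theorem 1.** *Let $E_k$ be Borel sets increasing to $\mathbb X$, and suppose that $\Gamma_{E_k}(\Pi)\le\gamma$ for all $k$. (One may always take $\gamma=\Gamma(\Pi)$.) Then, for every $f_0\in\Omega$ and $b>0$,*

$$\limsup_n\frac1n\log\int R_n(f)e^{nD_b(f_0,f)}\,\Pi(df)\le24e^b\gamma\quad\text{a.s.} \tag{3.1}$$

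*If also $\delta_1<\infty$ and $t>24e^b\gamma$, then*

$$\Pi_n\{f:D_b(f_0,f)>\delta_1+t\}\to0\quad\text{exponentially fast, a.s.} \tag{3.2}$$

**Proof.** Fix $E=E_k$, $\gamma'>\gamma$ and $\tau\in(0,1)$, and put $\kappa=2e^b$. Choose a chain of size less than $\gamma'$ on $E$. By altering its high levels, we may assume that $N_j\equiv1$ and $g_{j,1}=f_0$ for all $j$ greater than some $J$. Write

$$f^{(j)}=g_{j,N_j(f)},\qquad r_j=H_E(f,f^{(j)}),\qquad \omega(f)=\prod_jN_j(f)^{2^j}.$$

With $\ell_f$ as in Lemma 2, let

$$S_n(f)=\sum_{i\le n}\{\ell_f(X_i)-F_0\ell_f\},\qquad T_n(f)=\prod_{i\le n:\,X_i\notin E}\frac{\tau f(X_i)}{f_0(X_i)} .$$

Lemma 2 and the inequality $1+x\le e^x$ give, for $0<s\le1$,

$$\mathbb Ee^{s\{S_n(f)-S_n(g)\}}\le e^{n\kappa s^2H_E^2(f,g)},\qquad \mathbb E\big[T_n(f)e^{S_n(f)-S_n(g)}\big]\le e^{n\kappa H_E^2(f,g)+n\tau}. \tag{3.3}$$

For the second bound, note that the factor $\tau f/f_0$ on $E^c$ adds at most $\tau$ to the expectation for one observation.

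Put $s_j=2^{1-j}$. Define

$$Z_{n,0}=\int\omega(f)T_n(f)\exp\{S_n(f)-S_n(f^{(1)})-n\kappa r_1^2-n\tau\}\,\Pi(df)$$

and, for $1\le j\le J$,

$$Z_{n,j}=\sum_{i,l\ge1}(il)^{-4/3}\exp\big[s_j\{S_n(g_{j,i})-S_n(g_{j+1,l})\}-n\kappa s_j^2H_E^2(g_{j,i},g_{j+1,l})\big].$$

By (2.3) and (3.3), the means of these variables are bounded in $n$. By Markov's inequality and the Borel–Cantelli lemma, almost surely all of them are at most $n^2$ for large $n$. Keeping a single term of $Z_{n,j}$, we then have, for every $f$,

$$S_n(f^{(j)})-S_n(f^{(j+1)})\le2n\kappa s_j(r_j^2+r_{j+1}^2)+s_j^{-1}\Big\{\tfrac43\log(N_jN_{j+1})+2\log n\Big\}.$$

Sum over $j\le J$ and use $S_n(f^{(J+1)})=0$. The coefficient of $\log N_j$ is at most $\frac43(2^{j-2}+2^{j-1})=2^j$. After $n\kappa r_1^2$ is added, the coefficient of $n\kappa r_j^2$ is at most $12\cdot2^{-j}$. Hence, for $\Pi$-almost every $f$,

$$S_n(f^{(1)})+n\kappa r_1^2\le12n\kappa\gamma'+\log\omega(f)+2^{J+1}\log n .$$

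Together with $Z_{n,0}\le n^2$, this gives

$$\limsup_n\frac1n\log\int T_n(f)e^{S_n(f)}\,\Pi(df)\le12\kappa\gamma'+\tau\quad\text{a.s.}$$

Let $m_n$ be the number of the first $n$ observations that fall outside $E$. Since $D_b(f_0,f)\le-F_0\ell_f+bF_0(E^c)$,

$$R_n(f)e^{nD_b(f_0,f)}\le\tau^{-m_n}e^{nbF_0(E^c)}\,T_n(f)e^{S_n(f)}.$$

By the strong law, the left side of (3.1) is therefore at most

$$24e^b\gamma'+\tau+F_0(E_k^c)\{b+\log(1/\tau)\}.$$

Letting $k\to\infty$, and then $\tau\downarrow0$ and $\gamma'\downarrow\gamma$, proves (3.1).

The probability in (3.2) is at most $I_n^{-1}e^{-n(\delta_1+t)}$ times the integral in (3.1). So (3.2) follows from (2.2). ∎

Lemma 1 translates the theorem into summability conditions.

**Corollary 1.** *Suppose that $\delta_1<\infty$.*

(a) *If (1.1) holds for a cover by sets of Hellinger diameter at most $r$, then (3.2) holds for $t>24e^b(r^2+8\alpha)$.*

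(b) *For every prior, (3.2) holds for $t>768\,e^b\{\int_0^{\sqrt2}\alpha^*(r)^{1/2}dr\}^2$.*

(c) *If $E_k\uparrow\mathbb X$ and $\alpha^*_{E_k}(r)=0$ for all $k$ and $r>0$, then (1.2) holds for every $\alpha\in(0,1)$ and $\epsilon>0$.*

**Proof.** Parts (a) and (b) combine Theorem 1 with the corresponding parts of Lemma 1. In (c), Lemma 1(b) allows $\gamma=0$. Take $b=1/\alpha$ and use (2.1). ∎

We turn to the converse. With bounded ratios, the bound (3.1) has the right order for every prior.

**Theorem 2.** *For each $b\ge1$ there is $c_b>0$, depending only on $b$, such that every $f_0$ and every prior with $\Pi(\Omega_b(f_0))=1$ satisfy*

$$\limsup_n\frac1n\log\int R_n(f)e^{nD(f_0,f)}\,\Pi(df)\ge c_b\Gamma(\Pi)\quad\text{a.s.} \tag{3.4}$$

**Proof.** The logarithm in (3.4) has mean $\Lambda_n(\Pi)$, and changes by at most $4b$ when one observation is changed. By the inequality of McDiarmid (1989), it deviates from its mean by more than $nx$ with probability at most $2e^{-nx^2/(8b^2)}$. So the left side of (3.4) equals $\Lambda=\limsup\Lambda_n(\Pi)/n$ almost surely.

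Fix $\eta>\Lambda$. It suffices to construct a chain of size at most $C\eta$. Throughout, $C$ denotes constants that depend only on $b$, and $K$ denotes constants that do not depend on $n$ or $f$.

If $\Lambda<\eta'<\eta$, then $\Lambda_m(\Pi)\le\eta'm+K$ for all $m$. We can thus choose $n_0$ such that, for $n\ge n_0$,

$$\Lambda_n(\Pi)\le n\eta,\qquad\mathbb E\Lambda_M(\Pi)\le n\eta,\qquad n\eta\ge\log4 .$$

*Step 1: most densities have enough prior mass nearby.* Put $\rho^2=192e^{2b}\eta$ and

$$A_n=\big\{f\in\Omega_b(f_0):\Pi(g:\|v_g-v_f\|\le\rho)<e^{-14n\eta}\big\}.$$

We claim that

$$\Pi(A_n)\le e^{-n\eta},\qquad n\ge n_0. \tag{3.5}$$

If not, $\nu=\Pi^{A_n}$ has $\Lambda_n(\nu)\le2n\eta$. By Lemma 3, some ball of radius $\rho/2$ has $\nu$-mass at least $\frac14e^{-12n\eta}$. This ball contains $v_f$ for some $f\in A_n$, and its $\Pi$-mass is at least $\frac14e^{-13n\eta}\ge e^{-14n\eta}$. That contradicts $f\in A_n$.

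Lemma 4 now gives

$$\int_0^\beta Q_{s,v_f}\|\hat v(s,Y)-v_f\|^2\,ds\le C\eta,\qquad f\in\Omega_b(f_0)\setminus A_n. \tag{3.6}$$

*Step 2: measures that charge neighbourhoods of these densities.* Fix $J\ge1$ with $2^{-J}\le\eta$. Let $n\ge n_0$ and $f\in\Omega_b(f_0)\setminus A_n$. Take independent variables $s_j$, uniform on $[2^{-j}\beta,2^{1-j}\beta]$, for $1\le j\le J$. Put $W_j=0$ for $j>J$. For $j=J,\dots,1$ in turn, draw a sample $Y^{(j)}$ and set $W_j=\hat v(s_j,Y^{(j)})$. We compare two ways of drawing the samples:

- under $\mathbb Q_f$, the conditional law of $Y^{(j)}$ is $Q_{s_j,v_f}$;
- under $\mathbb Q$, it is $Q_{s_j,W_{j+1}}$.

The law $\mu_{n,j}$ of $W_j$ under $\mathbb Q$ does not depend on $f$. Let $e_j(f)=\mathbb Q_f\|W_j-v_f\|^2$. By (3.6),

$$\sum_{j\ge1}2^{-j}e_j(f)\le\beta^{-1}C\eta+4b^22^{-J}\le C\eta. \tag{3.7}$$

Bounding relative entropy by the chi-square divergence gives

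$$D(Q_{s,v},Q_{s,w})\le nF_0\frac{s^2(v-w)^2}{1+sw}\le2ns^2\|v-w\|^2 .$$

Let $\Delta_j$ be the relative entropy of the law of $W_j$ under $\mathbb Q_f$ with respect to $\mu_{n,j}$. Since $2s_k^2\le4^{-k}$, the chain rule and data processing yield

$$\Delta_j\le n\sum_{k=j}^J4^{-k}e_{k+1}(f).$$

Consequently,

$$\sum_{j=1}^J2^j\Delta_j\le4n\sum_{k=1}^J2^{-(k+1)}e_{k+1}(f)\le Cn\eta .$$

By Markov's inequality, $W_j$ lies in $O_j(f)=\{w:\|w-v_f\|^2\le2e_j(f)\}$ with $\mathbb Q_f$-probability at least $1/2$. So (2.5) gives

$$\prod_{j=1}^J\mu_{n,j}(O_j(f))^{-2^j}\le Ke^{Cn\eta}. \tag{3.8}$$

For $j>J$ we have $\mu_{n,j}(O_j(f))=1$, because $e_j(f)=\|v_f\|^2$.

*Step 3: the chain.* Let $n(f)$ be the least $n\ge n_0$ with $f\notin A_n$. By (3.5), $\Pi\{n(f)>n\}\le e^{-n\eta}$ for $n\ge n_0$. From now on, $e_j(f)$ and $O_j(f)$ are computed with $n=n(f)$.

Let $\mu_j$ be the mixture of the $\mu_{n,j}$, $n\ge n_0$, with weights proportional to $n^{-2}$. Put $q_j(f)=\mu_j(O_j(f))$. As $J$ is fixed, the weights contribute only a power of $n$ to (3.8). Hence

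$$\prod_jq_j(f)^{-2^j}\le Ke^{C_0\eta\,n(f)},$$

where $C_0$ depends only on $b$. Choose a positive integer $L$, depending only on $b$, with $2^L>C_0$. The tail bound for $n(f)$ gives

$$\int\prod_{j>L}q_j(f)^{-2^{j-L}}\,\Pi(df)<\infty. \tag{3.9}$$

Draw independent $w_{j,i}\sim\mu_j$, $j,i\ge1$, and let $N'_j(f)$ be the first $i$ with $w_{j,i}\in O_j(f)$. For fixed $f$, these are independent geometric variables, equal to one for $j>J$. For integer $p$, the $p$th moment of $N_j'(f)$ is at most $p!\,q_j(f)^{-p}$. By (3.9) and Fubini's theorem, some realization of the $w_{j,i}$ satisfies

$$\int\prod_{j>L}N_j'(f)^{2^{j-L}}\,\Pi(df)<\infty .$$

Set $N_j=N'_{j+L}$, with the value one on the $\Pi$-null set where this is undefined, and set $g_{j,i}=g_{w_{j+L,i}}$. This is a chain. By (2.4) and (3.7), for $\Pi$-almost every $f$,

$$\sum_j2^{-j}H^2(f,g_{j,N_j(f)})\le2e^{2b}\sum_j2^{-j}e_{j+L}(f)\le C\eta .$$

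Letting $\eta\downarrow\Lambda$ gives $\Gamma(\Pi)\le C\Lambda$. ∎

To pass from marginal likelihoods to posteriors, we consider restrictions of the prior. De Blasi and Walker stress that models are truncated in practice, and that their condition is inherited by all truncations. Restrictions are also what produces misspecification. If the Kullback–Leibler support of $\Pi$ contains every candidate $f_0$, a single exponent suffices for $\Pi$ itself, by Walker (2004).

Let $\Pi$ be concentrated on $\Omega_b(f_*)$ for some density $f_*$. Write $\Pi_n^G$ and $\delta_1^G$ for the posterior and the least divergence under $\Pi^G$. The *worst-case excess* $\mathcal E(\Pi)$ is the infimum of those $t>0$ for which

$$\Pi^G_n\{f:D(f_0,f)>\delta_1^G+t\}\to0\quad\text{a.s.}$$

for all $f_0\in\Omega_b(f_*)$ and all $G$ with $\Pi(G)>0$.

**Theorem 3.** *For each $b\ge1$ there is $c'_b>0$, depending only on $b$, such that every prior with $\Pi(\Omega_b(f_*))=1$ satisfies*

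$$c'_b\,\Gamma(\Pi)\le\mathcal E(\Pi)\le24e^{2b}\,\Gamma(\Pi).$$

*More precisely, if $\Gamma(\Pi)>0$, there are $f_0\in\Omega_b(f_*)$ and $G$ with $\Pi(G)>0$ such that*

$$\limsup_n\Pi_n^G\{f:D(f_0,f)>\delta_1^G+c_b'\Gamma(\Pi)\}=1\quad\text{a.s.} \tag{3.10}$$

**Proof.** The upper bound follows from Theorem 1, because $f\ge e^{-2b}f_0$ and $\Gamma(G)\le\Gamma(\Pi)$.

For (3.10), let $\gamma=\Gamma(\Pi)>0$ and $\eta=c'_b\gamma$, where $c'_b>0$ is chosen so that

$$c'_b\le\frac{e^{-2b}}{96b},\qquad(10+24e^{3b+1})\,c_b'<c_{b+1}. \tag{3.11}$$

In this proof, $v_f$ and $\|\cdot\|$ are defined relative to $f_*$.

Split $\Omega_b(f_*)$ into finitely many Borel sets, on each of which $D(f_*,f)$ and $\|v_f\|^2$ vary by at most $\eta$. By Lemma 1(c), one of them, $A$, has $\Gamma(A)=\gamma$. By separability, there is $f_1\in A$ such that, with $\phi=v_{f_1}$, the set

$$U=\{f\in A:\|v_f-\phi\|^2\le\eta\}$$

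has positive mass. By (2.4) and Lemma 1(c), $\Gamma(U)\le e^{2b}\eta$.

For the same reason, the part of $A$ where $\|v_f-\phi\|^2\le e^{-2b}\gamma/2$ has index at most $\gamma/2$. The rest of $A$ therefore has index $\gamma$. Splitting it into finitely many pieces, we find $A'\subseteq A$ and $d\ge e^{-2b}\gamma/2$ such that

$$\Gamma(A')=\gamma,\qquad d\le\|v_f-\phi\|^2\le d+\eta\quad\text{for }f\in A'.$$

We now tilt the truth slightly in favour of $U$. Put $\theta=12\eta/d$ and $f_0=(1+\theta\phi)f_*$. By (3.11), $\theta\le1/(4b)$, so $f_0$ is a density lying between $f_*/2$ and $3f_*/2$. Thus $f_0\in\Omega_b(f_*)\subseteq\Omega_{b+1}(f_0)$. Writing $\delta=D(f_0,f_1)$, we have

$$D(f_0,f)-\delta=D(f_*,f)-D(f_*,f_1)+\frac\theta2\big(\|\phi\|^2-\|v_f\|^2\big)+\frac\theta2\|v_f-\phi\|^2 .$$

It follows that

$$|D(f_0,f)-\delta|\le2\eta\ \text{ on }U,\qquad 4\eta\le D(f_0,f)-\delta\le8\eta\ \text{ on }A'.$$

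Take $G=U\cup A'$. Then $\delta_1^G\le\delta+2\eta$, so $D(f_0,f)>\delta_1^G+\eta$ on $A'$.

Apply Theorem 1 to $\Pi^U$ and Theorem 2 to $\Pi^{A'}$, both with $b+1$ in place of $b$. Almost surely,

$$\limsup_n\frac1n\log\int_UR_n\,d\Pi\le-\delta+2\eta+24e^{3b+1}\eta,$$

$$\limsup_n\frac1n\log\int_{A'}R_n\,d\Pi\ge-\delta-8\eta+c_{b+1}\gamma .$$

By (3.11), the second bound exceeds the first. Hence $\limsup\Pi_n^G(A')=1$ a.s. ∎

**Corollary 2.** *Let $b\ge1$ and $\Pi(\Omega_b(f_*))=1$. Then $\Pi$ is fully summable if and only if every restriction of $\Pi$ satisfies (1.2) for all $f_0\in\Omega_b(f_*)$, $\alpha\in(0,1/2)$ and $\epsilon>0$.*

**Proof.** On $\Omega_b(f_*)$, we have $d_\alpha\uparrow D$ uniformly as $\alpha\downarrow0$. So the second property is equivalent to $\mathcal E(\Pi)=0$. Now apply Theorem 3 and Lemma 1(b). ∎

**Remark 1.** Our conclusions are stated in terms of divergences. Concentration in Hellinger neighbourhoods of the exact minimizers, as in Corollary 1 of De Blasi and Walker (2013), needs a further assumption such as compactness.

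To see this, let $f_0=1$ on $[0,1]$ and let $\xi_j$ be the Rademacher functions. Put $f_1=1+\xi_1/2$ and $f_j=1+(1/2+4^{-j})\xi_j$ for $j\ge2$, with $\Pi\{f_j\}=2^{-j}$. The prior is fully summable, the $f_j$ are uniformly separated, and $f_1$ is the only minimizer. For $j=\lceil\log_2n\rceil$,

$$\log\frac{\Pi_n\{f_j\}}{\Pi_n\{f_1\}}=\frac{\log3}2\sum_{i\le n}\{\xi_j(X_i)-\xi_1(X_i)\}+O(\log n).$$

By the central limit theorem, this is positive with probability tending to $1/2$. Hence $\Pi_n\{f_1\}$ does not tend to one.

## 4. Examples

We revisit two of the families treated by De Blasi and Walker (2013). In the first, their tail condition turns out to be necessary. In the second, one of their conditions can be removed.

### 4.1. Mixture of priors

Let $\Pi=\sum_{N\ge1}p_N\Pi_N$, with $\Pi_N$ concentrated on a Borel set $C_N$. Suppose that, for some $K\ge2$ and all $r\le\sqrt2$, the set $C_N$ splits into at most $(K/r)^N$ Borel sets of Hellinger diameter at most $r$. Put

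$$a=\liminf_N\,(-N^{-1}\log p_N)\in[0,\infty].$$

The sufficient condition in Section 4.1 of De Blasi and Walker is $a=\infty$.

For $0<a'<a$, the set $C_N\setminus\bigcup_{m<N}C_m$ has prior mass $O(e^{-a'N})$. Splitting each of these sets shows that $\alpha^*(r)\le\log(K/r)/a$. By Lemma 1(b),

$$\Gamma(\Pi)\le\min(2,K'/a),$$

where $K'$ depends only on $K$.

This order is attained by random histograms. Divide $[0,1]$ into $N$ equal intervals. Under $\Pi_N$, let the density equal $1+\theta_i$ and $1-\theta_i$ on the two halves of the $i$th interval, where the $\theta_i$ are independent and uniform on $[-1/2,1/2]$. Then

$$\frac{|\theta-\theta'|^2}{6N}\le H^2(f_\theta,f_{\theta'})\le\frac{|\theta-\theta'|^2}{2N},$$

so the covering assumption holds with $K=3$.

A Euclidean ball of radius $r\sqrt{6N}$ has volume at most $(11r)^N$. If $L=\log\{1/(11r)\}>0$, any partition into sets $B_i$ of diameter at most $r$ therefore satisfies

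$$\sum_i\Pi(B_i)^\alpha\ge p_N^\alpha\sum_i\Pi_N(B_i)^\alpha\ge p_N^\alpha e^{(1-\alpha)LN}\quad\text{for all }N.$$

This gives

$$\alpha^*(r)\ge L/(a+L). \tag{4.1}$$

Take $L=1$, and apply Lemma 1(b) and Theorem 3 with $f_*=1$ and $b=1$. For universal constants $c,C>0$,

$$\frac{c}{1+a}\le\mathcal E(\Pi)\le\frac{C}{1+a}.$$

Thus $a=\infty$ is necessary for concentration under all restrictions. Poisson weights meet this requirement, and geometric weights do not.

For comparison, (1.2) is vacuous unless $\epsilon<1$, so its hypothesis involves balls of size at most $2^{1-1/(2\alpha)}$. For large finite $a$, (4.1) then forces $\alpha$ to be at least of order $a^{-1/2}$. In this bounded model, $D-d_\alpha$ is at least a constant times $\alpha D^2$. For fixed $\delta_1>0$, the earlier theorem therefore leaves room for an excess of order $a^{-1/2}$, while the true worst-case order is $a^{-1}$.

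### 4.2. Mixtures of normal densities

Let $f=\varphi_\sigma*P$ on $\mathbb R$, where $\varphi_\sigma$ is the centred normal density with variance $\sigma^2$. Allow any prior on $(\sigma,P)$ such that

$$k^{-1}\log\Pr(\sigma<1/k)\to-\infty. \tag{4.2}$$

De Blasi and Walker assume in addition that $\sigma$ is bounded and that the prior mean of $P$ has exponential tails. Neither assumption is needed for (1.2).

Fix a bounded interval $E$ and $r>0$. Let $C_k$ be the set of densities of total variation at most $k$, which contains every mixture with $\sigma\ge1/k$. A member of $C_k$ is within $r^2/4$, in $L_1(E)$, of its histogram on bins of width at most $r^2/(4k)$. We need $O(k)$ such bins, and the vectors of bin masses have an $\ell_1$-net of radius $r^2/4$ with $e^{O(k)}$ points.

Since $H_E^2(f,g)\le\int_E|f-g|$, the set $C_k$ splits into $e^{O(k)}$ sets of $H_E$-diameter at most $r$. Also, $\Pi(C_{k+1}\setminus C_k)\le\Pr(\sigma<1/k)$. By (4.2), $\alpha_E^*(r)=0$. Corollary 1(c) now gives (1.2) for all $\alpha$ and $\epsilon$, whenever $\delta_1<\infty$.

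This includes priors that are not fully summable. Take $\sigma=1$, and let $P$ be a point mass with a Cauchy location. Sets of Hellinger diameter at most one correspond to sets of locations of bounded diameter. The square roots of the Cauchy masses of unit intervals are not summable, so $\alpha^*(1)\ge1/2$. The same example shows that the bounded-ratio assumption cannot simply be dropped from Corollary 2.

## 5. Discussion

For models with bounded log-likelihood ratios, the largest excess divergence that misspecification can cause is determined, up to constants, by the Hellinger geometry of the prior. Full summability is exactly the case in which that excess is zero.

The upper bound holds in every model, but the converse has been proved only for bounded ratios. The constants on the two sides depend on $b$, and we have not matched this dependence. The failure in (3.10) is along a subsequence of sample sizes.

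For one fixed $\alpha$, and ratios $f/f_0$ that are not bounded below, the theorem of De Blasi and Walker is not a consequence of Theorem 1, because of the factor $e^b$. Corollary 1(c) recovers and extends their conclusion for all $\alpha$ together. A two-sided result for unbounded models would have to allow for mass that escapes to sets of small probability, as it does in Section 4.2.

## Appendix

**Proof of Lemma 1.** We omit the subscript $E$. Suppose that disjoint sets of diameter at most $r$ and total mass one satisfy (1.1). Discard the null sets, rank the others by decreasing mass, and choose one density in each. Let $N(f)$ be the rank of the set containing $f$. Since $i\,\Pi(B_i)^\alpha$ is bounded,

$$\int N^{1/\alpha-1}d\Pi=\sum_i\{i\,\Pi(B_i)^\alpha\}^{1/\alpha-1}\Pi(B_i)^\alpha<\infty. \tag{A.1}$$

(a) The claim is trivial for $\alpha>1/4$. Otherwise, choose $J$ with $2^{J+1}\le1/\alpha<2^{J+2}$. Use the above partition at every level $j\le J$, and put $N_j\equiv1$ for $j>J$. Since $\sum_{j\le J}2^j\le1/\alpha-1$, this is a chain by (A.1). Its size is at most $r^2+2^{1-J}\le r^2+8\alpha$.

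(b) For the lower bound, take a chain of size less than $\gamma$. Up to a null set, the sets $\{N_j=i\}$ have diameter at most $2(2^j\gamma)^{1/2}$. With $\alpha=2^{-j}$, Hölder's inequality gives

$$\sum_i\Pi(N_j=i)^\alpha\le\Big(\int N_j^{2^j}d\Pi\Big)^\alpha\Big(\sum_ii^{-1/(1-\alpha)}\Big)^{1-\alpha}<\infty .$$

Thus $\alpha^*(r)\le2^{-j}$ when $r^2\ge2^{j+2}\gamma$ and $j\ge1$. Taking the largest such $j$, or using $\alpha^*\le1$ if there is none, gives $r^2\alpha^*(r)\le8\gamma$.

For the upper bound, we first show that

$$\sum_{j\le J}2^j\alpha^*(r_j)<\tfrac12\quad\Longrightarrow\quad\Gamma(\Pi)\le\sum_{j\le J}2^{-j}r_j^2+2^{1-J}. \tag{A.2}$$

Choose $\alpha_j>\alpha^*(r_j)$ with $\sum_{j\le J}2^{j+1}\alpha_j\le1$. By (A.1), there is a partition of diameter at most $r_j$ whose rank $N_j$ has a moment of order $1/(2\alpha_j)$. Hölder's inequality, with exponents $1/(2^{j+1}\alpha_j)$, gives (2.3). This proves (A.2).

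Now let $\mathcal J=\int_0^{\sqrt2}\alpha^*(r)^{1/2}dr$, take $\lambda>8\mathcal J$, and put

$$\rho_j=\inf\{r>0:\lambda^24^j\alpha^*(r)\le r^2\}.$$

If $r<\rho_j$, then $2^{-j}<\lambda\alpha^*(r)^{1/2}/r$. Hence

$$\sum_j2^{-j}\rho_j^2=\int_0^{\sqrt2}2r\sum_{j:\rho_j>r}2^{-j}\,dr\le4\lambda\mathcal J .$$

If $r_j>\rho_j$, then $2^j\alpha^*(r_j)\le\lambda^{-2}2^{-j}r_j^2$. As $4\mathcal J/\lambda<1/2$, (A.2) applies when the $r_j$ are close enough to the $\rho_j$. Letting $r_j\downarrow\rho_j$, $J\to\infty$ and $\lambda\downarrow8\mathcal J$ gives $\Gamma(\Pi)\le32\mathcal J^2$.

(c) A chain for a set is a chain for each subset of positive mass, and its size does not increase. So $\Gamma$ is monotone, and we may take $G$ and $G'$ disjoint. Given chains for both, choose $J$ beyond their nontrivial levels. Interleave their lists of densities at the levels $j\le J$, and use one common density at higher levels. Each $N_j$ at most doubles, so (2.3) holds. The size exceeds the larger of the two sizes by at most $2^{1-J}$, which is arbitrarily small.

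For the last claim, take $N_j\equiv1$ and $g_{j,1}=g$ for all $j$. ∎

**Proof of Lemma 2.** Let $z=\ell_f-\ell_g$, which vanishes outside $E$. Comparing power series gives

$$e^{sz}-1-sz\le s^2(e^{|z|}-1-|z|)\le2s^2(e^{|z|/2}-1)^2 .$$

On $E$, with $u=e^{\ell_f}$ and $u'=e^{\ell_g}$,

$$(e^{|z|/2}-1)^2=\frac{(\sqrt u-\sqrt{u'})^2}{\min(u,u')}\le e^b\,\frac{(\sqrt f-\sqrt g)^2}{f_0}.$$

Integrating with respect to $F_0$ gives the result. ∎

The last two proofs use the following fact. If $|\zeta|\le2b$ and $\lambda>0$, then

$$\tfrac12\lambda^2e^{-4b\lambda}\operatorname{Var}\zeta\le\log\mathbb Ee^{\lambda\zeta}-\lambda\mathbb E\zeta\le\tfrac12\lambda^2e^{4b\lambda}\operatorname{Var}\zeta. \tag{A.3}$$

Indeed, on $[0,\lambda]$ the second derivative of the cumulant function is the variance of $\zeta$ under a law whose relative density lies between $e^{-4b\lambda}$ and $e^{4b\lambda}$.

**Proof of Lemma 3.** Let

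$$Z_m(\lambda)=\int\exp\Big\{\lambda\sum_{i\le m}v_f(X_i)\Big\}\nu(df),$$

and let $\nu_m$ be the probability measure obtained by normalizing the integrand at $\lambda=1/2$. Put $w_m=\int v_f\,d\nu_m$ and $V_m=\int\|v_f-w_m\|^2d\nu_m$.

By Jensen's inequality and $F_0v_f=0$, the sequence $\mathbb E\log Z_m(\lambda)$ is nonnegative and nondecreasing in $m$. More precisely, (A.3) gives

$$\mathbb E\log Z_{m+1}(\tfrac12)-\mathbb E\log Z_m(\tfrac12)\ge\tfrac18e^{-2b}\,\mathbb EV_m .$$

Since $\mathbb E\log Z_n(\frac12)\le\frac12\Lambda_n(\nu)\le t/2$, some $m<n$ has $\mathbb EV_m\le4e^{2b}t/n$. For this $m$, Jensen's inequality gives

$$D(\nu_m,\nu)\le\log\int\Big(\frac{d\nu_m}{d\nu}\Big)^2d\nu=\log Z_m(1)-2\log Z_m(\tfrac12),$$

so $\mathbb ED(\nu_m,\nu)\le t$.

By Markov's inequality, some sample has both $V_m\le12e^{2b}t/n$ and $D(\nu_m,\nu)\le3t$. For that sample, the set $\{\|v_f-w_m\|^2\le24e^{2b}t/n\}$ has $\nu_m$-mass at least $1/2$. The claim follows from (2.5). ∎

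**Proof of Lemma 4.** Define

$$Z_s(Y)=\int\exp\Big\{\beta\sum_{i\le M}v_g(Y_i)-\tfrac12\beta ns\|v_g\|^2\Big\}\Pi(dg),$$

and let $\langle\cdot\rangle$ denote the average over $g$ under the normalized integrand. Put

$$\hat v=\hat v(s,Y)=\langle v_g\rangle,\qquad V=\langle\|v_g-\hat v\|^2\rangle .$$

Fix $f$, and consider

$$\Phi(s)=\frac1{\beta n}Q_{s,v_f}\log Z_s(Y)-\frac s2\|v_f\|^2 .$$

The expectation here is the series

$$\sum_{m\ge0}e^{-n}\frac{n^m}{m!}\int\log Z_s(y_1,\dots,y_m)\prod_{i\le m}\{1+sv_f(y_i)\}\,F_0(dy_i).$$

It may be differentiated term by term, because $|\log Z_s|$ is at most a constant times $m+n$ and its derivative in $s$ is bounded. By symmetry, differentiating the product contributes

$$nQ_{s,v_f}\int v_f(x)\log Z_s(Y,x)\,F_0(dx),$$

where $(Y,x)$ is the sample with $x$ appended. Since $Z_s(Y,x)=Z_s(Y)\langle e^{\beta v_g(x)}\rangle$ and $F_0v_f=0$, we obtain

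$$\Phi'(s)=Q_{s,v_f}\Big[\frac1\beta F_0\big(v_f\log\langle e^{\beta v_g}\rangle\big)-\frac12\|\hat v\|^2-\frac12V\Big]-\frac12\|v_f\|^2 .$$

By (A.3) and $|v_f|\le2b$, the first term in the brackets is at most

$$F_0(v_f\hat v)+b\beta e^{4b\beta}V\le F_0(v_f\hat v)+V/2 .$$

Therefore

$$\Phi'(s)\le-\tfrac12Q_{s,v_f}\|\hat v-v_f\|^2. \tag{A.4}$$

It remains to bound the endpoints. As $\beta\le1$, Jensen's inequality gives $\Phi(0)\le n^{-1}\mathbb E\Lambda_M(\Pi)$.

Let $U=\{g:\|v_g-v_f\|\le\rho\}$. We may assume that $\Pi(U)>0$, since otherwise the claim is trivial. Restrict $Z_\beta$ to $U$, apply Jensen's inequality, and use $Q_{s,v_f}\sum_iv_g(Y_i)=nsF_0(v_fv_g)$. This gives

$$\Phi(\beta)\ge\frac{\log\Pi(U)}{\beta n}-\frac\beta2\int\|v_g-v_f\|^2\,\Pi^U(dg)\ge\frac{\log\Pi(U)}{\beta n}-\frac{\beta\rho^2}2 .$$

Integrating (A.4) over $[0,\beta]$ completes the proof. ∎
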